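# On the Existence and Computation of Optimal Stopping Rules

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that integrable payoffs $x_1,x_2,\dots$ are revealed one at a time, and that we keep the one at which we stop. Is there a rule for stopping with the largest expected payoff? If so, can it be found by solving the problem with a deadline $N$ and letting $N$ grow?

Chow and Robbins [1] answered both questions under the assumption $E(\sup_n x_n^+)<\infty$. Their Theorem 1 gives a criterion for the existence of an optimal rule, identifies the minimal one, and shows that it exists when $x_n\to-\infty$. Their main result, Theorem 2 (restated there as Theorem 2′), says that the rules obtained by backward induction converge to an optimal rule, provided that the payoff lies between two bounds involving an increasing, unbounded cost (conditions (8)–(10) below).

We give short proofs of these theorems, with no added hypothesis. Call the amount by which a rule falls short of the best expected payoff its *regret*. Existence follows from the observation that the regret of the earlier of two rules is at most the sum of their regrets, and needs no conditional expectations. The main theorem needs only Fatou's lemma, a telescoping sum and a truncation, and its proof is independent of the existence theorem. Earlier proofs rest on the theory of regular rules [1, 2], on the Snell envelope [3, 4, 5], or, for existence in continuous time, on weak compactness [6]. We compare the arguments, and say what we have borrowed, after each theorem.

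## 2. Regrets and the existence of an optimal rule

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be sub-$\sigma$-algebras in a probability space $(\Omega,\mathcal F,P)$, and let $x_n$ be integrable and $\mathcal F_n$-measurable. Relations between random variables are understood to hold almost surely. We assume throughout that

$$M=\sup_n x_n^+\quad\text{is integrable.}\tag{1}$$

A *stopping time* $t$ takes values in $\{1,2,\dots,\infty\}$ and has $\{t=n\}\in\mathcal F_n$ for each finite $n$. It is a *sampling variable* (s.v.) if $P(t<\infty)=1$. We write $t\wedge u$ and $t\vee u$ for the minimum and maximum of $t$ and $u$.

Put $x_\infty=-\infty$. By (1), $E(x_t)$ exists in $[-\infty,\infty)$ for every stopping time $t$, and it is $-\infty$ unless $t$ is a s.v. Let $V$ be the supremum of $E(x_t)$ over all s.v.'s, so that $E(x_1)\le V\le E(M)$. The *regret* of a stopping time is

$$d(t)=V-E(x_t)\in[0,\infty].$$

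If $d(t)<\infty$, then $t$ is a s.v. and $x_t$ is integrable. We call $t$ *optimal* if $d(t)=0$.

**Lemma 1.** *Let the stopping times $t_k$ converge pointwise to $t$. If $P(t<\infty)=1$, or if $x_n\to-\infty$, then*

$$d(t)\le\liminf_{k\to\infty} d(t_k).$$

*Proof.* The limit $t$ is a stopping time, since $\{t=n\}=\liminf_k\{t_k=n\}$. Where $t<\infty$ we have $t_k=t$ for all large $k$, so either hypothesis gives $x_{t_k}\to x_t$. Apply Fatou's lemma to $M-x_{t_k}\ge0$. ∎

**Lemma 2.** *Let $t_1,t_2,\dots$ be s.v.'s with $\sum_i d(t_i)<\infty$, and let $\rho=\liminf_i t_i$. If $P(\rho<\infty)=1$, or if $x_n\to-\infty$, then $\rho$ is an optimal s.v.*

*Proof.* For any s.v.'s $t,u$ we have $x_{t\wedge u}+x_{t\vee u}=x_t+x_u$. Taking expectations and using $d(t\vee u)\ge0$, we obtain

$$d(t\wedge u)\le d(t)+d(u).\tag{2}$$

As $m\to\infty$, the s.v.'s $t_k\wedge\dots\wedge t_m$ decrease to the finite limit $\rho_k=\inf_{i\ge k}t_i$. By (2) and Lemma 1,

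$$d(\rho_k)\le\sum_{i\ge k}d(t_i).$$

As $k\to\infty$, the right side tends to $0$ and $\rho_k$ increases to $\rho$. By Lemma 1 again, $d(\rho)=0$. ∎

This already proves that *an optimal s.v. exists if (1) holds and $x_n\to-\infty$*: take any $t_i$ with $d(t_i)\le2^{-i}$. The next lemma serves only for the further assertions about regular rules in Theorem 1.

**Definition** [1]. A s.v. $t$ is *regular* if, for each $n$, $E(x_t\mid\mathcal F_n)>x_n$ on $\{t>n\}$.

Taking $n=1$ shows that a regular $t$ has $E(x_t)\ge E(x_1)$, so that $x_t$ is integrable.

**Lemma 3.** (a) *If $t$ is regular and $u$ is optimal, then $t\le u$.*

(b) *If $d(t)<\infty$, there is a regular s.v. $r$ with $d(r)\le d(t)$.*

*Proof.* (a) Since $u$ is optimal,

$$0\ge E(x_{t\vee u})-E(x_u)=\sum_{n}\int_{\{u=n<t\}}\big[E(x_t\mid\mathcal F_n)-x_n\big].$$

Each integrand is strictly positive on its domain, so each domain is a null set.

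(b) Let $r$ be the first $j$ with $E(x_t\mid\mathcal F_j)\le x_j$; then $r\le t$. If $A\in\mathcal F_n$ and $A\subset\{r\ge n\}$, then

$$\int_A x_r=\sum_{j\ge n}\int_{A\cap\{r=j\}}x_j\ \ge\ \sum_{j\ge n}\int_{A\cap\{r=j\}}x_t=\int_A x_t .$$

The case $n=1$, $A=\Omega$ gives $d(r)\le d(t)$. Letting $A$ range over the $\mathcal F_n$-subsets of $\{r>n\}$ gives $E(x_r\mid\mathcal F_n)\ge E(x_t\mid\mathcal F_n)>x_n$ on that set. ∎

**Theorem 1.** *Assume (1).*

(i) *There are regular s.v.'s $t_1,t_2,\dots$ with $\sup_iE(x_{t_i})=V$. For any such sequence, $\tau=\sup_i t_i$ is almost surely finite if and only if an optimal s.v. exists, and in that case $\tau$ is the minimal optimal s.v.*

(ii) *If $x_n\to-\infty$, then $P(\tau<\infty)=1$. In particular this holds if $x_n=x_n'-x_n''$ with $E[\sup_n(x_n')^+]<\infty$ and $0\le x_n''\to\infty$.*

*Proof.* The sequence exists by Lemma 3(b). By Lemma 3(a),

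$$\tau\le u\quad\text{for every optimal }u,\tag{3}$$

so $\tau$ is finite if an optimal s.v. exists.

Now suppose that $\tau$ is finite or that $x_n\to-\infty$. Choose indices $i(k)$, not necessarily distinct, with $d(t_{i(k)})\le2^{-k}$. Then $\rho=\liminf_k t_{i(k)}\le\tau$, and $\rho$ is an optimal s.v. by Lemma 2. By (3), $\tau=\rho$ and this s.v. is minimal. ∎

This is Theorem 1 of [1]. The proof given there, like that in [2, Ch. 3], first makes the competing rules regular and then shows, by computing with conditional expectations, that their successive maxima improve on them. Inequality (2) replaces the second step and makes the first unnecessary for existence. Nor do we need the essential suprema, the Bellman equation and the martingale arguments of [3, 4, 5]. In Lemma 2 the $\sigma$-algebras $\mathcal F_n$ matter only because minima, maxima and limits of stopping times are stopping times.

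Lemma 3(b), with its proof, is Lemma 1 of [1], and Lemma 3(a) is also used there. Assigning a payoff to $t=\infty$ is a standard device [7, 2]. We have not seen Lemma 2 stated for stopping rules, but its method is old. It is that of a familiar proof of the Hahn decomposition theorem, in which one takes the lower limit of sets whose measures are within $2^{-i}$ of the supremum. The closest abstract result known to us is the theorem of Milgrom and Roberts [8] that an order upper semicontinuous supermodular function on a complete lattice attains its maximum. Carmona, Delarue and Lacker [9] apply such lattice methods to stopping times.

## 3. The limit of the finite-horizon rules

For each $N\ge1$ define integrable, $\mathcal F_n$-measurable random variables $\beta_n^N$ by

$$\beta_N^N=x_N,\qquad \beta_n^N=\max\big[x_n,\,E(\beta_{n+1}^N\mid\mathcal F_n)\big]\quad(1\le n<N),\tag{4}$$

and let $s_N\le N$ be the first $n$ with $\beta_n^N=x_n$.

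Since $\beta_N^{N+1}\ge x_N=\beta_N^N$, the recursion (4) shows that $\beta_n^N$ increases with $N$, to a limit $\beta_n\ge x_n$. Hence $s_N$ also increases with $N$. Moreover, $s_N>n$ for some $N$ exactly when $\beta_j>x_j$ for all $j\le n$. Thus

$$s=\lim_{N\to\infty}s_N=\text{first } n\ge1 \text{ such that }\beta_n=x_n,\tag{5}$$

with $s=\infty$ if there is no such $n$.

**Lemma 4.** *For every s.v. $t\le N$,*

$$E(x_t)\le E(\beta_1^N)=E(x_{s_N}).\tag{6}$$

*Proof.* Write $\beta_t^N-\beta_1^N$ as a telescoping sum. Since $\{t>n\}\in\mathcal F_n$,

$$E(\beta_t^N)-E(\beta_1^N)=\sum_{n<N}\int_{\{t>n\}}\big[E(\beta_{n+1}^N\mid\mathcal F_n)-\beta_n^N\big].\tag{7}$$

By (4) every term is $\le0$, and every term vanishes when $t=s_N$. Finally $x_t\le\beta_t^N$, with equality when $t=s_N$. ∎

**Theorem 2.** *Suppose that $x_n=x_n'-x_n''=x_n^*-x_n^{**}$, where the four components are $\mathcal F_n$-measurable and*

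$$M'=\sup_n(x_n')^+\ \text{ is integrable},\tag{8}$$

$$0\le x_1''\le x_2''\le\cdots\to\infty,\tag{9}$$

$$\text{the }(x_n^*)^-\text{ are uniformly integrable, and }\ x_n^{**}\le c\,x_n''\ \text{ for some constant }0<c<\infty.\tag{10}$$

*Then the rule $s$ of (5) is a s.v., and*

$$E(x_s)=V=\lim_{N\to\infty}E(x_{s_N})=\lim_{N\to\infty}E(\beta_1^N).$$

*Proof.* Since $x_n\le M'-x_n''$, condition (1) holds and $x_n\to-\infty$. Let $t$ be any s.v. with $x_t$ integrable. Then $x_t''$ is integrable, because $0\le x_t''\le M'-x_t$. On $\{t>N\}$, (9) and (10) give $x_N\ge-(x_N^*)^--c\,x_t''$. Hence by (6),

$$E(x_{s_N})\ \ge\ E(x_{t\wedge N})\ \ge\ \int_{\{t\le N\}}x_t\;-\int_{\{t>N\}}\big[(x_N^*)^-+c\,x_t''\big].\tag{11}$$

The last integrands are uniformly integrable and $P(t>N)\to0$, so the right side of (11) tends to $E(x_t)$. Taking the supremum over $t$ gives $d(s_N)\to0$. By Lemma 1, $d(s)=0$; in particular $s$ is a s.v. The last equality of the theorem follows from (6). ∎

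This comprises Theorems 2 and 2′ of [1]. Lemma 4 is the classical verification of backward induction, which goes back to Arrow, Blackwell and Girshick [10], and the truncation (11) is taken from [1]. What is simpler here is the passage to the limit. In [1] the $s_N$ are shown to be regular by means of three lemmas from [11], a lemma on maxima of regular rules is applied to them, and a separate estimate shows that $s$ is finite. In [4, Ch. 4] one constructs the Snell envelope, proves that its first meeting with the payoff is optimal, and identifies it with $\beta_n$. None of these steps is needed. The $s_N$ already increase and their regrets tend to zero, so a single application of Lemma 1 shows both that $s$ is finite and that it is optimal.
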